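\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\V{\mathrm{Var}}
\def\re{\mathrm{Re}\,}
\def\im{\mathrm{Im}\,}
\def\A{\mathcal{A}}
\def\one{\mathbf{1}}

\begin{document}
\title{Skewness reducing weights for linear processes with an unknown memory parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Weights that are independent of the data can remove the skewness of the standardized sum of a linear process, but they have to be tuned to its memory parameter $d$. We determine what one set of weights can achieve when $d$ is only known to lie in an interval of width $\Delta$, and the confidence interval for the mean may be lengthened by at most a constant factor. For skewed innovations with finite, positive excess kurtosis that satisfy Cram\'er's condition, the error of the central limit theorem can be made $o(n^{-1/2})$ uniformly in $d$ if and only if $\Delta\le1/6$. For fractionally integrated noise and $0<\Delta<1/6$ we find the optimal exponents of both the skewness and the error. The smallest attainable skewness is $n^{-(1+\mathbf K-\mathbf E)/2+o(1)}$, where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals of modulus $1-6\Delta$. Both exponents are attained by nonrandom weights with no asymptotic increase in length.
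\end{abstract}

\section{Introduction}
The normal approximation to a standardized sum of skewed observations has an error of order $n^{-1/2}$, and the leading term of this error is proportional to the skewness of the sum. Weighting the observations is one way to remove that term. For i.i.d.\ data, Klartag and Sodin \cite{KS} showed that suitable coefficients reduce the error to $O(1/n)$. To be useful for inference on the mean, the weights must also have a large enough sum. Randomized pivots for the mean were studied in Cs\"org\H{o} and Nasari \cite{CN} and Nasari \cite{N} for i.i.d.\ data, and in Cs\"org\H{o} \emph{et al.} \cite{CNO} for linear processes.

Nasari and Ould-Haye \cite{NO} multiply a short or long memory linear process by $w_t-\theta_n$. The $w_t$ are independent of the data, and the window constant $\theta_n$ solves a cubic equation that makes the third moment of the weighted sum vanish. For exponentially decaying filters they prove that the standardized pivot then has error $O(1/n)$. The law of the innovations factors out of their equation, but the filter does not. In particular, the equation involves the memory parameter $d$. In \cite{NO2} the same authors find how the skewness of the unweighted sum depends on $d$, and estimate it.

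In this paper we ask whether the weights can be chosen without knowing $d$. Suppose that $d$ is only known to lie in an interval of width $\Delta$. Is there one set of weights, random or not, that improves on the rate $n^{-1/2}$ throughout the interval, while keeping the length of the confidence interval of the classical order? We know of no earlier result on this question.

We show, under the conditions of Section \ref{s2}, that the answer is yes exactly when $\Delta\le1/6$. Thus no such weighting serves all $d$ from $0$ to $0.2$, say. For fractionally integrated noise we also determine the optimal power of $n$ for every $0<\Delta<1/6$. The optimal error lies strictly between $1/n$ and $n^{-1/2}$, and its exponent is given by elliptic integrals.

The obstruction lies outside the stationary range. The third moment of the weighted sum is an analytic function of $d$ with a pole at $d=2/3$, and its residue is a multiple of the cube of the sum of the weights. Hence the third moment cannot vanish on an interval, and potential theory determines how small it can be there. The matching weights are constant on all but $o(n)$ of the observations and consist of short wave packets on the rest.

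Section \ref{s2} describes the processes and the weights. Section \ref{s3} gives the threshold $1/6$. Section \ref{s4} gives the optimal exponents and their meaning for confidence intervals. The proofs are in Section \ref{s5}.

\section{Skewness reduction over a range of memory parameters}\label{s2}
We observe $X_1,\dots,X_n$, where
\begin{equation}\label{model}
X_t=\mu+\sum_{k=0}^\infty a_k\zeta_{t-k},\qquad \sum_{k=0}^\infty a_kw^k=(1-w)^{-d}B(w).
\end{equation}
The memory parameter belongs to
\[
D=[d_0,d_1]\subset[0,1/2),\qquad \Delta=d_1-d_0>0 .
\]
The short memory factor $B(w)=\sum_k B_kw^k$ belongs to a fixed class $\mathcal B$ of real power series. We assume that $\mathcal B$ contains the constant $1$, that $B(1)=1$, and that $\sup_{\mathcal B}\sum_k(1+k)^m|B_k|<\infty$ for every $m$. Up to a scale factor, which plays no role, this covers compact families of causal and invertible FARIMA models. The case $B=1$ is fractionally integrated noise.

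The innovations are i.i.d., with $\E\zeta_1=0$, $\E\zeta_1^2=1$ and $\E\zeta_1^4<\infty$ throughout. Put $\gamma_3=\E\zeta_1^3$ and $\gamma_4=\E\zeta_1^4-3$. Upper bounds on the error will use the first of the following conditions, and lower bounds the second:
\[
\textsf{(C)}\quad \limsup_{t\to\infty}|\E e^{it\zeta_1}|<1;\qquad\qquad
\textsf{(S)}\quad \gamma_3\ne0\ \text{ and }\ \gamma_4>0 .
\]
Both hold for standardized gamma laws and for the standardized lognormal law used in the simulations of \cite{NO}.

Let $v=(v_1,\dots,v_n)$ be a vector of weights, random or not, that is independent of the innovations. As in \cite{NO}, the pivot is
\[
T_{n,v}=\sum_{t=1}^n v_t(X_t-\mu)\Big/\Big(\V\sum_{t=1}^n v_t(X_t-\mu)\Big)^{1/2}.
\]
Its skewness, its error and its relative length are
\[
\beta_n(v)=\E T_{n,v}^3,\qquad
\mathcal E_n(v)=\sup_x|P(T_{n,v}\le x)-\Phi(x)|,
\]
\[
\Lambda_n(v)=\Big(\V\Big(\sum_t v_tX_t\,\Big|\,v\Big)\Big/\V\Big(\sum_t X_t\Big)\Big)^{1/2}.
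\]
All three depend on $(d,B)$. The law of $v$ is not allowed to.

\subsection{Admissible weights}
Nonrandom weights are normalized by $\sum_tv_t=n$. Then $\Lambda_n(v)$ is the ratio of the lengths of the weighted and the classical confidence intervals.

Our lower bounds hold in a larger class. For $R>1$, let $\mathcal W_n(R)$ consist of all random weights, with any joint law, such that
\begin{equation}\label{class}
\E\Big(\sum_{t=1}^nv_t\Big)^3=n^3,\qquad \sup_{d\in D}\Lambda_n(v)\le R\quad\text{a.s.\ when }B=1 .
\end{equation}
The first condition fixes the scale. It also rules out multiplying all the weights by a common symmetric random sign, which makes $\beta_n$ zero without changing the confidence interval. The weights $w_t-\theta$, with bounded i.i.d.\ $w_t$ and a fixed $\theta\neq\E w_1$, belong after rescaling to some $\mathcal W_n(R)$ for all large $n$.

\section{The effect of the range on the error of the CLT}\label{s3}
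For $\Delta<1/6$ put
\begin{equation}\label{rho1}
\kappa=1-6\Delta,\qquad
\rho_1=\int_0^\kappa\frac{x^2\,dx}{\sqrt{(\kappa^2-x^2)(1-x^2)}}=\mathbf K(\kappa)-\mathbf E(\kappa)>0 .
\end{equation}

\begin{theorem}\label{threshold}
Consider the linear process (\ref{model}).

\noindent
(A) Let $\Delta<1/6$ and $\epsilon>0$. There are nonrandom weights such that, uniformly in $d\in D$ and $B\in\mathcal B$, we have $\Lambda_n(v)\to1$ and, for every innovation law satisfying \textsf{(C)},
\[
\mathcal E_n(v)=O\big(n^{-1+1/(2+\rho_1)+\epsilon}\big).
\]
(B) Let $\Delta=1/6$. There are nonrandom weights such that, uniformly in $d\in D$ and $B\in\mathcal B$, we have $\Lambda_n(v)=O(1)$ and, for every innovation law satisfying \textsf{(C)}, $\mathcal E_n(v)=o(n^{-1/2})$.

\noindent
(C) Let $\Delta>1/6$ and $B=1$, and assume \textsf{(S)}. For every $R>1$ there is $c>0$ such that, for all large $n$ and all $v\in\mathcal W_n(R)$,
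\[
\sup_{d\in D}|\beta_n(v)|\ge cn^{-1/2},\qquad \sup_{d\in D}\mathcal E_n(v)\ge cn^{-1/2}.
\]
\end{theorem}

\begin{remark}
The threshold depends on the width of $D$ and not on its position. The number $1/6$ arises as $1/2-1/3$. The length of the confidence interval controls an $\ell^2$ norm, the skewness is a sum of cubes, and $1/6$ is the order of fractional integration that takes $\ell^2$ to $\ell^3$.
\end{remark}

\section{Optimal exponents for fractionally integrated noise}\label{s4}
Let $\Delta<1/6$. Weights that reduce the skewness increase the fourth cumulant, and the optimal error balances the two. To describe the balance, for $\lambda>0$ let
\[
J(\xi)=\frac2\pi(\arctan\xi+\lambda\xi),
\]
define $0<\xi_1<\xi_2$ by $J(\xi_1)=\kappa$ and $J(\xi_2)=1$, and put
\begin{equation}\label{pair}
\vartheta=\frac1{\sqrt{(1+\xi_1^2)(1+\xi_2^2)}},\qquad
\rho=\int_0^{\xi_1}\frac{\xi^2J'(\xi)\,d\xi}{\sqrt{(\xi_1^2-\xi^2)(\xi_2^2-\xi^2)}} .
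\end{equation}
Both are positive and continuous in $\lambda$. As $\lambda\to\infty$ we have $\vartheta\to1$. As $\lambda\to0$ we have $\xi_1\to\tan(\pi\kappa/2)$ and $\xi_2\to\infty$, so both tend to $0$. Hence there is a $\lambda$ for which
\begin{equation}\label{balance}
\rho+2\vartheta=1 .
\end{equation}
Denote the corresponding pair by $(\vartheta_*,\rho_*)$. Then $0<\vartheta_*<1/2$. The next theorem shows in particular that $\vartheta_*$ is uniquely determined.

\begin{theorem}\label{exact}
Let $B=1$, $0<\Delta<1/6$ and $R>1$.

\noindent
(A) If $\gamma_3\ne0$, then
\[
\inf_{v\in\mathcal W_n(R)}\ \sup_{d\in D}|\beta_n(v)|=n^{-(1+\rho_1)/2+o(1)} .
\]
(B) If \textsf{(C)} and \textsf{(S)} hold, then
\[
\inf_{v\in\mathcal W_n(R)}\ \sup_{d\in D}\mathcal E_n(v)=n^{-1+\vartheta_*+o(1)} .
\]
Each rate is attained by nonrandom weights that depend only on $n$ and $D$ and satisfy $\Lambda_n(v)\to1$ uniformly on $D$.
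\end{theorem}

\begin{remark}
Randomization therefore does not improve the exponents. Since $\vartheta_*>0$, the rate $1/n$ is unattainable on every interval of memory parameters, however short. It is approached as $\Delta\to0$, because $\vartheta_*\le1/(2+\rho_1)$ by Theorem \ref{threshold}(A) and $\rho_1\to\infty$.
\end{remark}

\subsection{Weighted confidence intervals}
For nonrandom weights, $\mathcal E_n(v)$ is the largest coverage error, over all nominal levels, of the one-sided confidence bounds
\[
n^{-1}\sum_tv_tX_t+z_\alpha\,n^{-1}\Big(\V\sum_tv_tX_t\Big)^{1/2}.
\]
Table 1 gives rounded values of the exponents. For the unweighted sum each of them is $1/2$.

\begin{table}[h]
\begin{center}
\begin{tabular}{l|ccc}
$\Delta$ & $0.01$ & $0.05$ & $0.10$\\ \hline
optimal skewness, $(1+\rho_1)/2$ & $1.19$ & $0.75$ & $0.57$\\
optimal error, $1-\vartheta_*$ & $0.82$ & $0.65$ & $0.55$\\
error bound for unknown $B$, $1-1/(2+\rho_1)$ & $0.70$ & $0.60$ & $0.53$
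\end{tabular}
\end{center}
\caption{Exponents of $1/n$}
\end{table}

Like the Edgeworth expansion of \cite{NO}, our results concern the pivot standardized by its true variance. We do not treat Studentization, or weights computed from the data.

\section{Proofs}\label{s5}
For a finitely supported sequence $v$ let $(\A v)_j=\sum_{k\ge0}a_kv_{j+k}$, so that $\sum_tv_t(X_t-\mu)=\sum_j(\A v)_j\zeta_j$. Put
\[
M_p(v)=n^{-1-pd}\sum_{j\in\mathbb Z}(\A v)_j^p,\qquad \|f\|_{(p)}=n^{-1/p-d}\|f\|_{\ell^p}.
\]
Then
\begin{equation}\label{skew}
\beta_n(v)=\gamma_3\,n^{-1/2}\,\E M_3(v)\big/(\E M_2(v))^{3/2}.
\end{equation}
When $B=1$ we write $\A_d$ and $M_p(v;d)$, and we allow $d$ to be complex. The coefficients $\psi_k(d)$ of $(1-w)^{-d}$ satisfy, locally uniformly in $d\in\mathbb C$,
\begin{equation}\label{psi}
\psi_k(d)=k^{d-1}/\Gamma(d)+O(k^{\re d-2}),\qquad k\ge1 .
\end{equation}
We use the variables
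\[
N=\tfrac12\log n,\qquad z=x+iy=1-6(d-d_0),
\]
in which $D$ becomes $[1-6\Delta,1]$. For $0<\vartheta\le1$ let
\[
\phi(x)=\vartheta x_++(1-\vartheta)(x-1)_+ .
\]
Constants $c,C>0$ never depend on $n$, on $d\in D$ or on $B\in\mathcal B$, and $n$ is assumed large.

\subsection*{The error in terms of two power sums}
For nonrandom coefficients, bounds of the following type are classical (cf.\ \cite{HB,KS}).

\begin{lemma}\label{BE}
Let $(c_j)$ be independent of the innovations, let $L_p=\sum_jc_j^p$, and suppose that $\E L_2=1$. Let $\mathcal E$ be the Kolmogorov distance of $\sum_jc_j\zeta_j$ from the standard normal law.

\noindent
(a) If \textsf{(C)} holds and $(c_j)$ is nonrandom, then $\mathcal E\le C(|L_3|+L_4)$.

\noindent
(b) If \textsf{(S)} holds and $L_2\le S$ a.s., then $\mathcal E\ge c(|\E L_3|+\E L_4)$.

\noindent
The constants depend only on the innovation law and on $S$.
\end{lemma}

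\begin{proof}
Note that $L_3^2\le L_2L_4$. The conditional characteristic function $\varphi$ of the sum satisfies
\begin{equation}\label{cf}
\log\varphi(t)=-L_2t^2/2-i\gamma_3L_3t^3/6+L_4t^4(\gamma_4/24+o(1)),
\end{equation}
where $o(1)\to0$ uniformly as $t\max_j|c_j|\to0$.

(a) For a small constant $\eta$ and $|t|\le\eta L_4^{-1/4}$, (\ref{cf}) gives
\[
|\varphi(t)-e^{-t^2/2}|\le C(|t^3L_3|+t^4L_4)e^{-t^2/4}.
\]
By \textsf{(C)}, $|\varphi(t)|\le\exp(-c\sum_j\min(1,t^2c_j^2))$ for all $t$. The sum in the exponent increases with $|t|$ and is at least $t^2-t^4L_4$. So $|\varphi(t)|\le\exp(-cL_4^{-1/2})$ for $|t|\ge\eta L_4^{-1/4}$. Esseen's smoothing inequality on $|t|\le1/L_4$ now gives (a).

(b) Put $U=\E(L_2-1)^2+\E L_4$. By (\ref{cf}), uniformly as $t\to0$,
\[
\varphi(t)=e^{-L_2t^2/2}\big(1-i\gamma_3L_3t^3/6+L_4t^4(\gamma_4/24+o(1))\big).
\]
Fix a small $t_0>0$ and let $t\in[t_0,2t_0]$. The function $s\mapsto e^{-st^2/2}$ is strongly convex on $[0,S]$, and $\E|(L_2-1)L_3|\le CU$. Hence
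\[
\re\E\varphi(t)-e^{-t^2/2}\ge cU,\qquad
\im\E\varphi(t)=-\gamma_3t^3e^{-t^2/2}\,\E L_3/6+O(U).
\]
Let $g$ be a smooth probability density supported in $[t_0,2t_0]$, with Fourier transform $\hat g$. Integration by parts gives
$|\int g(t)(\E\varphi(t)-e^{-t^2/2})dt|\le\|\hat g'\|_{L^1}\mathcal E$.
The real part yields $U\le C\mathcal E$. The imaginary part then yields $|\E L_3|\le C\mathcal E$.
\end{proof}

\subsection*{Continuation in the memory parameter}

\begin{lemma}\label{cont}
Let $v\in\mathbb R^n$, $V=\sum_tv_t$ and $m_p=M_p(v;d_0)$.

\noindent
(a) $|V|\le CnM_2(v;d)^{1/2}$ for $d\in D$.

\noindent
(b) $F_v(d)=(2-3d)M_3(v;d)$ extends analytically to $\re d<1$, and
\[
F_v(2/3)=(V/n)^3\,\Gamma(2/3)^{-3}.
\]
(c) Let $0<\vartheta\le1$. Locally uniformly in $\re d<1$,
\begin{equation}\label{Fbound}
|F_v(d)|\le C(\log n)^3\big(m_2^{3/2}+(m_2m_4n^{-\vartheta})^{1/2}\big)e^{N\phi(x)} .
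\end{equation}
Locally uniformly in $d_0+1/6<\re d<1$, we have $|F_v(d)|\le Cm_2^{3/2}$.
\end{lemma}

\begin{proof}
Write $b(d)=\A_dv$. As $b_j(d)=0$ for $j>n$, the identity $b(d')=\A_{d'-d}\,b(d)$ involves only finite sums. Let $W_t=\sum_{i\ge t}v_i=b_t(1)$. For $d\in D$ and $1\le t\le n$, the Cauchy--Schwarz inequality gives
\[
|W_t|\le\Big(\sum_{k\le n}\psi_k(1-d)^2\Big)^{1/2}\|b(d)\|_{\ell^2}\le CnM_2(v;d)^{1/2}.
\]
Since $V=W_1$, this proves (a).

For $s>n$ and complex $d$, summation by parts and (\ref{psi}) give
\[
b_{-s}(d)=V\psi_s(d)+\sum_{t=1}^nW_t\psi_{s+t}(d-1)
=\frac{Vs^{d-1}}{\Gamma(d)}+O(m_2^{1/2}n^2s^{\re d-2}).
\]
Thus $b_{-s}(d)^3$ differs from $V^3\Gamma(d)^{-3}\int_{s-1}^st^{3d-3}dt$ by an entire function of $d$ that is $O(m_2^{3/2}n^4s^{3\re d-4})$. For $\re d<2/3$ it follows that
\[
n^{-1-3d}\sum_{s>n}b_{-s}(d)^3=\frac{(V/n)^3}{\Gamma(d)^3(2-3d)}+r(d),
\]
where $r$ is analytic in $\re d<1$ and locally $O(m_2^{3/2})$ there. The remaining sum, over $|j|\le n$, is entire. This proves (b).

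For (c) it remains to bound the $\ell^3$ norm of $b(d)=\A_{d-d_0}b(d_0)$ on $|j|\le n$. This norm is to be compared with $n^{1/3+\re d}=n^{1/2+d_0-x/6}$. Only the coefficients $\psi_k(d-d_0)$ with $k\le2n$ enter. We split them at $k=n^{1-\vartheta}$ and apply Young's inequality to each part.

The upper part has $\ell^{6/5}$ norm at most $C(\log n)n^{(\vartheta x_+-x)/6}$, and we pair it with $\|b(d_0)\|_{\ell^2}=n^{1/2+d_0}m_2^{1/2}$. The lower part has $\ell^1$ norm at most $C(\log n)n^{(1-\vartheta)(1-x)_+/6}$, and we pair it with $\|b(d_0)\|_{\ell^3}\le n^{1/3+d_0}(m_2m_4)^{1/6}$. Since
\[
\vartheta x_+\le\phi(x),\qquad (1-\vartheta)(1-x)_+-(1-x)+\vartheta\le\phi(x),
\]
cubing gives (\ref{Fbound}). If $x<0$, the whole kernel on $k\le2n$ has $\ell^{6/5}$ norm at most $Cn^{-x/6}$, which gives the last assertion.
\end{proof}

For $v\in\mathcal W_n(R)$ and $d\in D$, (\ref{class}) and Lemma \ref{cont} imply
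\begin{equation}\label{Wfacts}
M_2(v;d)\le C\ \text{ a.s.},\qquad \E M_2(v;d)\ge c,\qquad \E F_v(2/3)=\Gamma(2/3)^{-3},
\end{equation}
with constants depending on $R$. Also $M_4\le nM_2^2$, so $\E F_v$ is analytic in $\re d<1$. Under \textsf{(S)} and with $B=1$, Lemma \ref{BE}(b) gives
\begin{equation}\label{reverse}
\mathcal E_n(v)\ge c\big(n^{-1/2}|\E M_3(v;d)|+n^{-1}\E M_4(v;d)\big).
\end{equation}

\subsection*{An extremal subharmonic function}
In the next three lemmas $\Delta<1/6$, and $(\vartheta,\rho)$ is either $(1,\rho_1)$ or $(\vartheta_*,\rho_*)$. The construction is of the kind used in Chebyshev approximation on two intervals (cf.\ \cite{A}).

\begin{lemma}\label{pot}
There are a continuous subharmonic function $u$ on $\mathbb C$ and a set $\Sigma$, either empty or of the form $\{1+iy:|y|\ge y_0\}$ with $y_0>0$, that have the following properties.

\noindent
(i) $u=\phi(x)$ on $\{x\le0\}\cup\Sigma$, $u=-\rho$ on $[\kappa,1]$, and $u$ is harmonic elsewhere.

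\noindent
(ii) $u(z)-\phi(x)\to0$ as $|z|\to\infty$, and $u(x)\le u(x+iy)\le\phi(x)$.

\noindent
(iii) $|u(z)|\le Cx_+|z|^2$ near $0$, and $u(2)>0$.
\end{lemma}

\begin{proof}
If $\vartheta=1$, take $J(\xi)=\xi$, $\xi_1=\kappa$, $\xi_2=1$ and $\Sigma=\emptyset$. Otherwise take $J,\xi_1,\xi_2$ from Section \ref{s4}, with $\lambda$ solving (\ref{balance}). In that case $J(it)$ traverses the imaginary axis for $|t|<1$. For $t>1$,
\[
J(it)=1+\frac{2i}\pi\big(\mathrm{artanh}(1/t)+\lambda t\big)
\]
descends from $1+i\infty$ to a point $1+iy_0$, reached at $t_1=\sqrt{1+1/\lambda}$, and then returns. So $J$ is the Schwarz--Christoffel map of $\{\re\xi>0\}$ onto $\{x>0\}\setminus\Sigma$. The ranges $1<t<t_1$ and $t>t_1$ correspond to the left and right sides of the upper ray.

In both cases let
\[
q(\xi)=\frac{\xi^2}{\sqrt{(\xi^2-\xi_1^2)(\xi^2-\xi_2^2)}}
=\frac1\pi\int_{\xi_1^2}^{\xi_2^2}\frac{\xi^2}{\xi^2-s}\,\frac{ds}{\sqrt{(s-\xi_1^2)(\xi_2^2-s)}},
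\]
where the integral fixes the branch. Then $\im q<0$ in the open first quadrant, $q<0$ on $(0,\xi_1)$, and $q>1$ on $(\xi_2,\infty)$. The boundary values of $q$ on $(\xi_1,\xi_2)$ are purely imaginary. On the imaginary axis $q$ is real and increases from $0$ to $1$ with $|\xi|$.

Define $u=0$ for $x\le0$, and
\[
u(J(\xi))=\re\int_0^\xi q\,dJ .
\]
The period around $[\xi_1,\xi_2]$ is imaginary, so $u$ is single valued, and $u_x-iu_y=q$. It follows that $u=-\rho$ on $[\kappa,1]$, that $u=0$ on the imaginary axis, and that $u$ takes one constant value on both sides of $\Sigma$.

If $\vartheta<1$, then $q\to q(\pm i)=\vartheta$ as $z\to\infty$ in the strip $0<x<1$. So $u-\vartheta x\to0$ there, and the constant on $\Sigma$ is $\vartheta=\phi(1)$. As $\xi\to\infty$ we have $q=1+O(|z|^{-2})$, so $u-x$ has a limit. This limit is $\vartheta-1$, by the values on $\Sigma$, or on the imaginary axis if $\vartheta=1$. Hence $u-\phi\to0$ at infinity. Since $u$ is even in $y$ and $u_y=-\im q\ge0$ for $y>0$, (ii) follows.

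Across the imaginary axis $u_x$ jumps by $q(it)\ge0$. Across $\Sigma$ it jumps upward, by the monotonicity of $q(it)$. Across $(\kappa,1)$ the derivative $u_y$ jumps by $2|q|$. The finitely many endpoints are removable, as $u$ is continuous. So $u$ is subharmonic.

The first part of (iii) follows from $q=O(|z|^2)$ near $0$. If $\vartheta<1$, then $u(2)>1-\rho>0$ by (\ref{balance}). If $\vartheta=1$, then
$u(2)=2-\int_2^\infty(q-1)\,dx\ge2-\int_2^\infty(x^2-1)^{-1}dx>0$.
\end{proof}

We shall use the two-constants theorem \cite{R} in the following form. Let $\Omega$ be a bounded domain, $K\subset\Omega$ a closed disc or nondegenerate segment, and $z_*\in\Omega$. There is $a\in(0,1]$ such that $w(z_*)\le a\sup_Kw+(1-a)\sup_\Omega w$ for every subharmonic $w$ that is bounded above on $\Omega$.

\begin{lemma}\label{lower}
Along any sequence of $n$, let $v\in\mathcal W_n(R)$ satisfy $\E M_4(v;d_0)=O(n^\vartheta)$. Then $\sup_{d\in D}|\E M_3(v;d)|\ge e^{-(\rho+o(1))N}$.
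\end{lemma}

\begin{proof}
Regard $w_n=N^{-1}\log|\E F_v|$ as a function of $z$. The value $d=2/3$ corresponds to $z_*=6d_0-3<0$, and $w_n$ is subharmonic in $x>z_*-2$. By (\ref{Fbound}) and (\ref{Wfacts}),
\[
w_n\le\phi+o(1)\ \text{ locally uniformly},\qquad w_n(z_*)\to0 .
\]
If the lemma fails, there is $\epsilon>0$ such that $w_n\le-\rho-\epsilon$ on $[\kappa,1]$ along a subsequence.

For $r\ge2$ let $\Omega_r=\{|z|<r,\ x>0\}\setminus([\kappa,1]\cup\Sigma)$, and let $\omega_r$ be the harmonic measure of $[\kappa,1]$ in $\Omega_r$. The maximum principle and Lemma \ref{pot}(i) give
\[
w_n\le u-\epsilon\omega_r+\sup_{|z|=r}(\phi-u)+o(1)\quad\text{on }\Omega_r .
\]
We have $\omega_r\ge\omega_2$ on $\Omega_2$, and $r$ is arbitrary. By Lemma \ref{pot}(ii), therefore, $w_n\le u-\epsilon\omega_2+o(1)$ uniformly on $\Omega_2$.

The function $\omega_2$ is positive and harmonic in the half disc $\{|z|<\kappa,\ x>0\}$ and vanishes on its diameter. Hence $\omega_2\ge cx$ near $0$. By Lemma \ref{pot}(iii), $w_n\le-c'x_++o(1)$ on a small disc $\{|z|<r_0\}$, with $c'>0$.

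Let $\Omega$ be the union of this disc and the rectangle $\{z_*-1<x<0,\ |y|<1\}$. Then $w_n\le o(1)$ on $\Omega$, and $w_n$ stays below a negative constant on a fixed small disc around $r_0/2$. The two-constants theorem gives $\limsup w_n(z_*)<0$, a contradiction.
\end{proof}

The converse uses H\"ormander's theorem \cite[Theorem 4.4.2]{H}, as in the usual $\bar\partial$ proofs of Bernstein--Walsh theorems. If $\Psi$ is subharmonic on $\mathbb C$ and the right side below is finite, then $\bar\partial w=g$ has a solution with
\begin{equation}\label{horm}
\int_{\mathbb C}|w|^2e^{-\Psi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|g|^2e^{-\Psi}.
\end{equation}
Call a finite family of positive numbers \emph{sparse} if each interval $[j,j+1)$, $j\in\mathbb Z$, contains at most $j^2$ of them.

\begin{lemma}\label{approx}
For each $\epsilon>0$ there is $\delta\in(0,\vartheta]$ with the following property. Let $f$ range over a locally bounded family of analytic functions on $0<x<3$ that are real on the real axis. For all large $T$ and every such $f$, there are sparse $s_i\in[\delta T,T-1]$ and real $c_i$ such that
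\[
|c_i|\le e^{-2\delta s_i-(s_i-\vartheta T)_+},\qquad
\sup_{z\in[\kappa,1]}\Big|f(z)-\sum_ic_ie^{s_iz}\Big|\le e^{-(\rho-\epsilon)T}.
\]
\end{lemma}

\begin{proof}
Put $\tilde u=(1-\tau)u+\tau\vartheta x/2$ and $\tilde\phi=(1-\tau)\phi+\tau\vartheta x/2$. Take $\tau>0$ so small that $\tilde u\le-\rho+\epsilon/2$ on $[\kappa,1]$. The function $\tilde u$ is subharmonic, uniformly continuous and at most $\tilde\phi$.

By Lemma \ref{pot}(ii) and (iii), $\tilde u>0$ on the boundary of the rectangle $[\eta,2]\times[-Y,Y]$, if $\eta\in(0,\kappa)$ is small and then $Y$ is large. So we can choose a smooth function $\chi$, compactly supported in $0<x<3$ and equal to $1$ on this rectangle, and a number $\gamma>0$, such that
\[
\tilde u\ge2\gamma\ \text{ on }\mathrm{supp}\,\bar\partial\chi,\qquad
\tilde\phi\ge2\gamma\ \text{ on }\mathrm{supp}\,\chi .
\]
Let $h(z)=(\sinh z/z)^4$, which has no zeros in $x>0$. Solve $\bar\partial w=(f/h)\bar\partial\chi$ with $\Psi=2T\tilde u$. The right side of (\ref{horm}) is at most $Ce^{-4\gamma T}$, and $P_0=\chi f/h-w$ is entire.

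Apply the mean value inequality on discs of a fixed small radius, on which $\tilde u$ and $\tilde\phi$ oscillate by at most $\gamma$. For $P_0$ it gives $|P_0(z)|\le C(1+|z|^2)e^{T(\tilde\phi(x)-\gamma)}$ everywhere. For $w$, which is analytic near $[\kappa,1]$, it gives $|w|\le Ce^{T\tilde u}$ on $[\kappa,1]$. Hence $P=hP_0$ satisfies
\[
|P(z)|\le\frac{Ce^{4|x|+T(\tilde\phi(x)-\gamma)}}{1+|z|^2},\qquad
\sup_{[\kappa,1]}|P-f|\le Ce^{-(\rho-\epsilon/2)T}.
\]
By Cauchy's theorem, $p(s)=(2\pi)^{-1}\int P(x+iy)e^{-s(x+iy)}dy$ does not depend on $x$. Letting $x\to\pm\infty$ shows that $p$ vanishes outside $[\tau\vartheta T/2-4,\,(1-\tau/2)T+4]$. Taking $x=0$ and $x=1$ gives
\[
|p(s)|\le Ce^{-\gamma T-(s-\vartheta T)_+}.
\]
By Fourier inversion $P(z)=\int p(s)e^{sz}ds$. As $f$ is real on $[\kappa,1]$, we may replace $p$ by its real part.

On each $[j,j+1]$, replace each nonzero measure $p_\pm(s)ds$ by its Gauss quadrature rule with $\lceil T\rceil$ nodes. The rule has positive weights and is exact for polynomials of degree less than $2\lceil T\rceil$. By Taylor's formula, the total error for $z\in[\kappa,1]$ is at most $Ce^T/(2\lceil T\rceil)!$, which is negligible. The nodes are sparse for large $T$, and any $\delta<\min(\gamma,\tau\vartheta)/2$ has the required properties.
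\end{proof}

\subsection*{Construction of the weights}
Let $A(\nu)=(1-e^{i\nu})^{-d}B(e^{i\nu})$ be the Fourier multiplier of $\A$. Fix real $\chi_1,\chi_2\in C_c^\infty(0,1)$ with $\int\chi_2=4/3$ and $\chi_1=1$ on a neighbourhood of the support of $\chi_2$. This nesting of the supports removes all correction terms from (\ref{cube}) below.

\begin{lemma}\label{packet}
Let $0<\nu\le1/2$, $m=\nu\ell\ge1$ and
\[
p_t=\chi_1(t/\ell)\cos\nu t+\chi_2(t/\ell)\cos2\nu t .
\]
For each integer $Q\ge2$ we can write $\A p=g+e$, where $g$ is supported in $(0,\ell)$,
\[
\|g\|_{\ell^\infty}\le C\nu^{-d},\qquad
\|e\|_{\ell^\infty}+\ell^{-1/2}\|e\|_{\ell^2}\le C\nu^{-d}m^{-Q},
\]
\begin{equation}\label{cube}
\sum_jg_j^3=\ell\,\re\big(A(\nu)^2\overline{A(2\nu)}\big)+O(\ell\nu^{-3d}m^{-Q}).
\end{equation}
The constants do not depend on $\nu$ or $\ell$.
\end{lemma}

\begin{proof}
On $[\nu/2,3\nu]$ we have $|A^{(r)}|\le C_r\nu^{-d-r}$. For $k=1,2$ put
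\[
G_k=\sum_{r=0}^{Q}\frac{A^{(r)}(k\nu)}{r!\,(i\ell)^r}\chi_k^{(r)},\qquad
g_j=\re\sum_{k=1}^2G_k(j/\ell)e^{ik\nu j}.
\]
Each derivative of $G_k$, including $G_k$ itself, is $O(\nu^{-d})$.

Let $\Pi_k(\eta)$ be the Taylor polynomial of degree $Q$ of $A(k\nu+\eta)$ at $\eta=0$. Consider the difference between $\A$ applied to $\chi_k(t/\ell)e^{ik\nu t}$ and the sequence $G_k(j/\ell)e^{ik\nu j}$. By Poisson summation, its Fourier transform at $k\nu+\eta$ is the $2\pi$-periodization of
$\ell\hat\chi_k(\ell\eta)\big(A(k\nu+\eta)-\Pi_k(\eta)\big)$.
Treating $|\eta|\le\nu/2$ and $|\eta|>\nu/2$ separately, we find
\[
|A(k\nu+\eta)-\Pi_k(\eta)|\le C|\eta/\nu|^{Q+1}\big(\nu^{-d}+|A(k\nu+\eta)|\big).
\]
Since $\hat\chi_k$ decreases rapidly, for $|\eta|\le\pi$ the Fourier transform is bounded by
\[
Cm^{-Q-1}\ell(1+\ell|\eta|)^{-2}\big(\nu^{-d}+|A(k\nu+\eta)|\big).
\]
The mean of $|A|^2$ over any interval of length $1/\ell$ is at most $C\ell^{2d}$. So the $L^1$ and $L^2$ norms of the transform are at most $Cm^{-Q-1}\ell^d$ and $Cm^{-Q-1}\ell^{d+1/2}$. As $\ell^d\le m\nu^{-d}$, the bounds on $e$ follow.

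Next, $g_j^3$ is the sum of $\frac34\re(G_1^2\overline{G_2})(j/\ell)$ and finitely many terms $G(j/\ell)e^{ik\nu j}$ with $1\le|k|\le6$. Here $G\in C_c^\infty(0,1)$ has all derivatives $O(\nu^{-3d})$. As $6\nu<\pi$, Poisson summation bounds the sum over $j$ of each such term by $C\ell\nu^{-3d}m^{-Q}$. With the same error, it replaces the sum of the first term by $\frac34\ell\,\re\int G_1^2\overline{G_2}$. Finally $G_1=A(\nu)$ on the support of $G_2$, and $\int G_2=\frac43A(2\nu)$. This gives (\ref{cube}).
\end{proof}

Since $1-e^{i\nu}=2\sin(\nu/2)e^{i(\nu-\pi)/2}$, we have
\begin{equation}\label{triad}
\re\big(A(\nu)^2\overline{A(2\nu)}\big)=\big(8\sin^2(\nu/2)\sin\nu\big)^{-d}\big(\cos(\pi d/2)+O(\nu)\big),
\end{equation}
and the term $O(\nu)$ is absent when $B=1$.

The packets will be appended to a \emph{step vector} $v^0$. By this we mean a combination, with bounded coefficients, of at most two indicators $\one_{[1,m]}$ with $m\le n$. With $\psi_k=0$ for $k<0$, we have
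\[
(\A_d\one_{[1,m]})_j=\psi_{m-j}(d+1)-\psi_{-j}(d+1),
\]
and this is $O(m|j|^{\re d-1})$ for $j<-m$. By (\ref{psi}),
\begin{equation}\label{fn}
f_n(z)=-M_3(v^0;d)/\cos(\pi d/2)
\end{equation}
is therefore analytic and locally bounded, uniformly in $n$, on $-1/3<\re d<2/3$. This strip contains both $D$ and the strip $0<x<3$.

For $d\in D$ and $B\in\mathcal B$, the same formula and the summability of the $B_k$ give
\[
M_2(v^0)+M_4(v^0)\le C,\qquad M_2(\one_{[1,m]})\le C(m/n)^{1+2d}.
\]
Moreover $(B(w)-1)/(1-w)$ has summable coefficients and $v^0$ has bounded variation, so $\|\A v^0-\A_dv^0\|_{\ell^2}\le C$. By the Cauchy--Schwarz inequality and Lemma \ref{cont}(a),
\begin{equation}\label{base}
M_3(v^0)=M_3(v^0;d)+O(n^{-1/2}),\qquad M_2(\one_{[1,n]})\ge c .
\end{equation}

\begin{lemma}\label{synth}
Fix $0<\delta\le\vartheta\le1$ and $Q\ge1$. Let $s_i\in[s_-,s_+]$ be sparse, where $s_-$ exceeds a constant depending on $\delta$ and $s_+\le N-1$. Let
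\[
|c_i|\le e^{-2\delta s_i-(s_i-\vartheta N)_+},
\]
and let $v^0$ be a step vector supported in $[1,n(1-e^{-\delta s_-/2})]$. There is $v\in\mathbb R^n$ such that, for all $d\in D$ and $B\in\mathcal B$,
\[
M_2(v-v^0)\le Ce^{-\delta s_-/2},\qquad M_4(v)\le C\min(n^\vartheta,e^{2s_+}),
\]
\[
\Big|M_3(v)-M_3(v^0)-\cos(\pi d/2)\sum_ic_ie^{s_iz}\Big|\le Ce^{-Qs_-}+Cn^{-1}e^{3s_+}.
\]
The last term is absent when $B=1$. The constant $C$ does not depend on $s_\pm$, the $s_i$ or the $c_i$.
\end{lemma}

\begin{proof}
Define $\nu_i\in(0,1/2]$ by $8\sin^2(\nu_i/2)\sin\nu_i=(e^{2s_i}/n)^3$, so that $\nu_i\asymp e^{2s_i}/n$. Put
\[
r_i=2\min(s_i,\vartheta N)-\delta s_i,\qquad \ell_i=ne^{-r_i},\qquad H_i=(c_ie^{r_i+s_i})^{1/3}\in\mathbb R .
\]
Then
\[
r_i\ge\delta s_i,\qquad \nu_i\ell_i\ge ce^{\delta s_i}\ge1,\qquad |H_i|\le e^{(r_i-\delta s_i)/2}\le e^{s_i}.
\]
By sparseness, $\sum_i\ell_i\le n\sum_ie^{-\delta s_i}\le ne^{-\delta s_-/2}$. So the packets $p^i$ of Lemma \ref{packet} with parameters $(\nu_i,\ell_i)$ can be translated to disjoint blocks of $[1,n]$ lying to the right of the support of $v^0$. Set
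\[
v=v^0+\sum_iH_ie^{2d_0s_i}p^i .
\]
Lemma \ref{packet} gives $\A v=\A v^0+\sum_ig^i+e$, where $g^i$ is the main term of the $i$th summand and $e$ is the sum of the error terms. Since $\A v^0$ vanishes to the right of the support of $v^0$, the sequences $\A v^0,g^1,g^2,\dots$ have disjoint supports.

As $d\ge d_0$, we have $\|g^i\|_{(p)}^p\le C|H_i|^pe^{-r_i}$. Hence
\[
\|g^i\|_{(2)}^2\le Ce^{-\delta s_i},\qquad \|g^i\|_{(4)}^4\le Ce^{-\delta s_i}\min(n^\vartheta,e^{2s_+}).
\]
Take the exponent in Lemma \ref{packet} larger than $(Q+4)/\delta$. Then $\|e\|_{(2)}+\|e\|_{(\infty)}\le Ce^{-Qs_-}$, and the bounds on $M_2$ and $M_4$ follow.

Deleting $e$ changes $M_3(v)$ by at most
$C\|e\|_{(\infty)}(\|\A v\|_{(2)}^2+\|e\|_{(2)}^2)\le Ce^{-Qs_-}$.
What remains is $M_3(v^0)+n^{-1-3d}\sum_i\sum_j(g^i_j)^3$. We have
\[
H_i^3e^{-r_i}e^{-6(d-d_0)s_i}=c_ie^{s_iz},
\]
so (\ref{cube}) and (\ref{triad}) give
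\[
n^{-1-3d}\sum_j(g_j^i)^3=c_ie^{s_iz}\big(\cos(\pi d/2)+O(\nu_i)\big)+O(e^{-(Q+1)s_i}).
\]
Summing over $i$, and using $z\le1$ and $\sum_i|c_i|\le C$, completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{threshold}}
(A) Let $v^0$ be the indicator of $[1,n-n/\log n]$. Put $a=1/(2+\rho_1)$ and $T=aN$. Apply Lemma \ref{approx}, with the pair $(1,\rho_1)$, to the function $f_n$ in (\ref{fn}). Then apply Lemma \ref{synth} with $\vartheta=1$, $s_-=\delta T$, $s_+=T$ and $Q\ge\rho_1/\delta$. Since $e^{-\rho_1T}=n^{a-1/2}$, these lemmas and (\ref{base}) give
\[
M_4(v)\le Cn^a,\qquad
|M_3(v)|\le C\big(n^{a-1/2+\epsilon}+n^{3a/2-1}+n^{-1/2}\big)\le Cn^{a-1/2+\epsilon}.
\]
Also $M_2(v-\one_{[1,n]})\to0$ uniformly. Hence $n^{-1}\sum_tv_t\to1$ by Lemma \ref{cont}(a). After rescaling $v$ to have sum $n$, we get $\Lambda_n(v)\to1$ uniformly. Lemma \ref{BE}(a) gives
\begin{equation}\label{direct}
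\mathcal E_n(v)\le C\big(n^{-1/2}|M_3(v)|+n^{-1}M_4(v)\big),
\end{equation}
which proves (A).

(B) Now $D$ corresponds to $z\in[0,1]$. We first remove the skewness at the single point $d_1$ by solving a cubic equation, as in \cite{NO}. Consider
\[
v^0=2\cdot\one_{[1,n/2]}-h\one_{[1,\eta n]},\qquad 0\le h\le1/(2\eta).
\]
At $h=0$ we have $M_3(v^0;d_1)>0$. At $h=1/(2\eta)$, the nonnegative sequence $h\A_{d_1}\one_{[1,\eta n]}$ has $\|\cdot\|_{(3)}^3\ge c\eta^{3d_1-2}$, while the norm of $2\A_{d_1}\one_{[1,n/2]}$ is bounded. So $M_3(v^0;d_1)<0$ there, if $\eta$ is a small enough constant. Choose $h=h_n$ with $M_3(v^0;d_1)=0$. Then $\sum_tv^0_t\ge n/3$. The functions $f_n$ in (\ref{fn}) vanish at $0$ and have a common Lipschitz constant $C_0$ on $[0,1]$.

Fix a small $\delta>0$ and a large integer $j_0$. On the compact set $K=\{|w|\le e^{2\delta}\}\cup[1,e]$, define $\tilde f_n=0$ on the disc and $\tilde f_n(e^z)=f_n((z-2\delta)_+)$ for $0\le z\le1$. The complement of $K$ is connected. By Mergelyan's theorem \cite[Theorem 20.5]{Ru}, every continuous function on $K$ that is analytic in its interior is a uniform limit of polynomials.

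Apply this to $w^{-j_0}\tilde f_n$, taken to be $0$ at $0$. We obtain a polynomial $\sum_{j=j_0}^{j_1}c_jw^j$ within $\delta$ of $\tilde f_n$ on $K$. By symmetry its coefficients can be taken real. By the Arzel\`a--Ascoli theorem, $j_1$ can be taken independent of $n$. Cauchy's estimate gives $|c_j|\le e^{-2\delta j}$, and
\[
\sup_{z\in[0,1]}\Big|f_n(z)-\sum_jc_je^{jz}\Big|\le(2C_0+1)\delta .
\]
Use Lemma \ref{synth} with $\vartheta=Q=1$ and the nodes $j_0,\dots,j_1$. If $j_0$ is large enough in terms of $\delta$, then for all large $n$, uniformly in $d$ and $B$,
\[
M_2(v-v^0)\le\delta,\qquad |M_3(v)|\le(2C_0+2)\delta,\qquad M_4(v)\le\delta\sqrt n .
\]
Let $\delta=\delta_n\to0$ sufficiently slowly. By Lemma \ref{cont}(a), $\sum_tv_t\ge n/4$ eventually, so the rescaled weights have bounded $\Lambda_n$. The same lemma and the bound $\|\A v^0-\A_dv^0\|_{\ell^2}\le C$ give $M_2(v)\ge c$. Now (\ref{direct}) proves (B).

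(C) Choose $d_0+1/6<d'<d''<d_1$, and let $\Omega=\{d'<\re d<5/6,\ |\im d|<1\}$. By Lemma \ref{cont}(c) and (\ref{Wfacts}), $|\E F_v|\le C$ on $\Omega$, while $\E F_v(2/3)=\Gamma(2/3)^{-3}$. The two-constants theorem, applied to $\log|\E F_v|$ with $K=[d'',d_1]$, gives $\sup_D|\E M_3(v;d)|\ge c$. Both assertions follow from (\ref{skew}), (\ref{Wfacts}) and (\ref{reverse}). $\square$

\subsection*{Proof of Theorem \ref{exact}}
Use the pair $(\vartheta,\rho)=(1,\rho_1)$ for (A) and $(\vartheta_*,\rho_*)$ for (B).

For the upper bounds, let $v^0$ be the indicator of $[1,n-n/\log n]$. Apply Lemma \ref{approx} to $f_n$ with $T=N$, and then Lemma \ref{synth} with $s_-=\delta N$, $s_+=N-1$ and $Q\ge\rho/\delta$. Since $B=1$, we obtain, uniformly on $D$,
\[
|M_3(v;d)|\le Cn^{-(\rho-\epsilon)/2},\qquad M_4(v;d)\le Cn^\vartheta,\qquad M_2(v-\one_{[1,n]};d)\to0 .
\]
As before, the rescaled weights satisfy $\Lambda_n(v)\to1$, so they eventually belong to $\mathcal W_n(R)$. Let $\epsilon\to0$ slowly with $n$. Then (\ref{skew}) gives the upper bound in (A). Since $(1+\rho_*)/2=1-\vartheta_*$, (\ref{direct}) gives the upper bound in (B).

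For the lower bound in (A), every $v\in\mathcal W_n(R)$ has $M_4(v;d_0)\le nM_2(v;d_0)^2\le Cn$ a.s. So Lemma \ref{lower} applies with $\vartheta=1$, and (\ref{skew}) and (\ref{Wfacts}) give the claim.

For the lower bound in (B), suppose that for some $\epsilon>0$ and infinitely many $n$ there is $v\in\mathcal W_n(R)$ with $\sup_D\mathcal E_n(v)\le n^{-1+\vartheta_*-\epsilon}$. By (\ref{reverse}) and (\ref{balance}),
\[
\E M_4(v;d_0)\le Cn^{\vartheta_*},\qquad
\sup_{d\in D}|\E M_3(v;d)|\le Cn^{\vartheta_*-1/2-\epsilon}=Ce^{-(\rho_*+2\epsilon)N}.
\]
This contradicts Lemma \ref{lower}. $\square$

\end{document}
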